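\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\Smnp}{\mathcal{S}_M(n,p)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\tp}{^\top}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\grad}{\operatorname{grad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
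\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Global Exactness of a Smooth Penalty Model over Generalized Stiefel Manifolds without Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a smooth function subject to $X\tp MX=I_p$. Jiang, Liu and Xiao proved that their penalty model SLEP has the same second-order stationary points as this problem near each feasible point, above a penalty threshold that depends on the point. We prove that the unmodified model is exact on the whole space, with a single penalty parameter and with no restriction on the growth rate of the objective. For positive definite $M$, this holds for every smooth definable objective, and so for every polynomial. For arbitrary symmetric $M$, singular or indefinite, it holds for definable objectives under a boundedness condition that generic polynomials of every degree satisfy. Examples show that neither definability nor the boundedness condition can be dropped. For quadratic minimization and smoothed sparse generalized canonical correlation analysis we give explicit global thresholds. Without the sparsity term, every positive penalty parameter suffices for the latter problem.
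\end{abstract}

\section{Introduction}\label{intro}
This paper concerns the problem
\begin{equation}\tag{OCP}\label{ocp}
\min_{X\in\Rnp}\ f(X)\qquad\text{s.t.}\quad X\tp MX=I_p .
\end{equation}
The matrix $M\in\R^{n\times n}$ is symmetric and has at least $p$ positive eigenvalues, which is exactly the condition for the feasible set $\Smnp$ to be nonempty. We allow $M$ to be singular or indefinite. In both cases the manifold $\Smnp$ is unbounded. The following assumption is in force throughout.

\begin{assumption}\label{as:blanket}
$f$ is differentiable on $\Rnp$, and $\nabla f$ is locally Lipschitz continuous.
\end{assumption}

For $M\succeq0$, Jiang, Liu and Xiao \cite{JLX} proposed the smooth locally exact penalty model
\begin{equation}\tag{SLEP}\label{slep}
\min_{X\in\Rnp}\ h(X):=f(\cA(X))+\frac{\beta}{4}\|X\tp MX-I_p\|_F^2,
\qquad \cA(X):=X\Big(\frac32I_p-\frac12X\tp MX\Big),
\end{equation}
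where $\beta>0$. Its gradient needs only one gradient of $f$ and a few matrix products. They tested it on the following two problems.

\begin{problem}[GCCA and smoothed sparse GCCA]\label{p:gcca}
In generalized canonical correlation analysis (GCCA), $\Sigma\succeq0$ is a joint covariance matrix and $M$ is its block diagonal part. The objective is
\[
f(X)=-\frac12\tr(X\tp\Sigma X)+\gamma\sum_{i=1}^n s_\mu(\|X_{i\cdot}\|_2),\qquad
s_\mu(t):=\begin{cases}t^2/\mu+\mu/4,&0\le t\le\mu/2,\\ t,&t>\mu/2,\end{cases}
\]
with $\mu>0$ and $\gamma\ge0$. Plain GCCA is the case $\gamma=0$. A sample estimate of $M$ can be singular, and thresholding its entries can make it indefinite.
\end{problem}

\begin{problem}[Quadratic minimization]\label{p:quad}
Here $M\succeq0$ and $f(X)=\frac12\tr(X\tp AX)+\tr(\Gamma\tp X)$, where the symmetric matrix $A$ is positive definite on $\ker M$.
\end{problem}

\subsection{Existing works}
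The main result of \cite{JLX} is local. For each feasible $X$ there is a threshold $\beta_X$ above which \ref{slep} and \ref{ocp} have the same second-order stationary points in the unit ball around $X$. In smaller balls they also have the same first-order stationary points and local minimizers. The formula for $\beta_X$ involves $\|X\|_F$, so for singular $M$ it does not provide one parameter for the whole manifold.

For $M=I_n$, the model is the function ExPen of Xiao and Liu \cite{XL}. Their Corollary 3.3 excludes infeasible second-order stationary points in the whole space. It assumes that $f$ is globally Lipschitz, and its threshold contains the global Lipschitz constant of $\nabla(f\circ\cA)$. No nonconstant polynomial makes both constants finite. The constraint dissolving theory of Xiao, Liu and Toh \cite{XLT} treats general manifolds, in a neighborhood of the feasible set. Zhang, Liu, Xiao and Tang \cite{ZLXT} extend \ref{slep} to a wider family of constraints, which includes nonsingular indefinite $M$. Their constants and neighborhoods are also attached to a feasible point. Analyses of Fletcher's penalty \cite{GEB} and of the landing method \cite{VAGA} likewise work in a region around the manifold.

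Results on the entire landscape are known for other unconstrained models of trace minimization \cite{WYLZ,CWA,WXL}. In the general theory of penalties, Dolgopolik's localization principle \cite{Dol} passes from local to global exactness for global minimizers, and Jiao, Pham and Tuyen \cite{JPT} study exactness for unbounded constraint sets.

\subsection{Motivation}
An unconstrained solver applied to \ref{slep} is not confined to any ball, so we ask whether \emph{every} second-order stationary point of $h$ is feasible. The usual proofs let the penalty term dominate $f\circ\cA$. This is impossible on the whole space, since already for quadratic $f$ the function $f\circ\cA$ has degree six, while the penalty has degree four. Indeed, $h$ can have stationary points that move off to infinity as $\beta$ grows.

We use monotonicity in place of domination. It is classical that the constraint violation of global minimizers does not increase with $\beta$ \cite{FM}. The same is true along any smooth branch of second-order stationary points, and for definable $f$ we can select such a branch through nearly the most infeasible of these points. This bounds $X\tp MX$. It does not bound $X$ unless $M\succ0$, so we also need an exactness threshold that does not involve $\|X\|_F$.

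\subsection{Contributions}
We call \ref{slep} \emph{globally exact} if it has the same second-order stationary points and the same local minimizers as \ref{ocp} in all of $\Rnp$.
\begin{itemize}
\item Our main result, Theorem \ref{th:main}, gives global exactness for all large $\beta$. It requires that $f$ be definable and satisfy the boundedness condition in Assumption \ref{as:bdd}. That condition always holds when $M\succ0$ (Corollary \ref{co:psd}). For every symmetric $M$, it holds for generic polynomials of each degree (Theorem \ref{th:generic}).
\item For every symmetric $M$ we give an explicit threshold, with optimal constants, for exactness on possibly unbounded regions (Theorem \ref{th:region}). The local equivalences of \cite{JLX} correspond to bounded regions.
\item For Problems \ref{p:gcca} and \ref{p:quad} we give explicit global thresholds. For GCCA, every $\beta>0$ works.
\end{itemize}
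Section \ref{limits} shows that neither hypothesis of the main theorem can be removed. The threshold in that theorem is not explicit, and even for cubic polynomials it admits no bound in terms of the size of the coefficients. Also, $h$ may be unbounded below, so we do not claim that it attains a global minimum.

\subsection{Organization}
Section \ref{pre} fixes notation, constants and definitions. Section \ref{theory} proves the general results and gives the counterexamples. Section \ref{app} returns to the two problems above, and Section \ref{conclu} concludes.

\section{Preliminaries}\label{pre}
\subsection{Notations}
We write $\inner{X,Y}=\tr(X\tp Y)$ and $\Psi(W)=\frac12(W+W\tp)$. The set of symmetric $p\times p$ matrices is $\mathbb S^p$, and $M^\dagger$ is the pseudo-inverse of $M$. Let $\Null(M)=\{X\in\Rnp:MX=0\}$, let $\mathcal P_2$ be the orthogonal projection onto it, and let $\mathcal P_1=\mathrm{id}-\mathcal P_2$. We put
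\[
P(X):=\tfrac14\|X\tp MX-I_p\|_F^2,\qquad \Omega_r:=\{Y\in\Rnp:\|Y\tp MY\|_2\le r\},
\]
and $\mathcal R(X):=X(X\tp MX)^{-1/2}$ when $X\tp MX\succ0$. We write $h_\beta$ for $h$ when $\beta$ varies.

For a function $q$ on $\R^n$, define the min-max value
\[
\lambda_p[q]:=\inf_{\mathcal V}\ \sup\{q(u):u\in\mathcal V,\ u\tp Mu=1\},
\]
where $\mathcal V$ ranges over the $p$-dimensional subspaces on which $M$ is positive definite. Every such $\mathcal V$ meets a subspace $\cW$ of codimension at most $p-1$ nontrivially. Hence, for such $\cW$,
\begin{equation}\label{eq:minmax}
q(u)\ge\lambda\ \text{ for all }u\in\cW\text{ with }u\tp Mu=1\quad\Longrightarrow\quad\lambda_p[q]\ge\lambda .
\end{equation}

\subsection{Constants}
We need bounds on the derivatives of $f$ only on the set
\[
\cK=\cK(f):=\{Y:\ \range\nabla f(Y)\subseteq\range M,\ \ Y\tp\nabla f(Y)\in\mathbb S^p,\ \ \nabla f(Y)Y\tp M\in\mathbb S^n\}.
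\]
Let
\[
f''(Y;D):=\limsup_{t\to0}\frac{f(Y+tD)-f(Y)-t\inner{\nabla f(Y),D}}{t^2/2},\qquad
\ell(Y):=\lambda_p\Big[u\mapsto\sup_{\|v\|_2=1}f''(Y;uv\tp)\Big].
\]
If $\nabla f$ is $K$-Lipschitz near $Y$, then $\ell(Y)\le K/m_p$, where $m_p>0$ is the $p$-th largest eigenvalue of $M$. For any set $\Omega\subseteq\Rnp$, with the convention $\sup\emptyset=0$, define
\[
H_\Omega:=\sup_{Y\in\cK\cap\Omega}\|\nabla f(Y)\tp M^\dagger\nabla f(Y)\|_2^{1/2},\qquad
L_\Omega:=\sup_{Y\in\cK\cap\Omega}\max\{\ell(Y),0\}.
\]
Both are finite when $\cK\cap\Omega$ is bounded. Whenever both are finite, let $\xi_\Omega$ be the largest real root of $16\xi^3-36L_\Omega\xi^2-27L_\Omega H_\Omega^2$, and put
\begin{equation}\label{eq:beta}
\beta_\Omega:=\begin{cases}
\max\{\frac32H_\Omega,\frac94L_\Omega\},&M\succeq0,\\[2pt]
\max\{\frac32H_\Omega,\xi_\Omega\},&M\text{ indefinite}.
\end{cases}
\end{equation}
In both cases $\beta_\Omega\le\max\{\frac32H_\Omega,3L_\Omega\}$.

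\subsection{Optimality conditions}
The objective in Problem \ref{p:gcca} need not be twice differentiable, so we state the second-order condition in terms of function values.

\begin{definition}\label{def:sosp}
A feasible $X$ is a first-order stationary point of \ref{ocp} if $\nabla f(X)=MX\Lambda$ for some $\Lambda\in\mathbb S^p$. In that case $\Lambda=X\tp\nabla f(X)$. A point $X$ is a first-order stationary point of \ref{slep} if $\nabla h(X)=0$. It is a second-order stationary point of \ref{slep} if
\[
h(Z)\ge h(X)-o(\|Z-X\|_F^2)\qquad\text{as }Z\to X .
\]
Second-order stationary points of \ref{ocp} are defined by the same inequality for $f$, with $X,Z\in\Smnp$.
\end{definition}

For twice differentiable $f$, Taylor's formula shows that this is the definition used in \cite{JLX}: the Euclidean or Riemannian gradient vanishes and the corresponding Hessian is positive semidefinite. Local minimizers are second-order stationary, and second-order stationary points are first-order stationary. We say that \ref{slep} is \emph{exact on} a set if, within that set, it has the same second-order stationary points and the same local minimizers as \ref{ocp}.

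\subsection{Definable functions}
Definable means definable in a fixed o-minimal expansion of the real field. Semi-algebraic functions are definable in every such structure, and there is one that also contains $\exp$ and $\log$. We use the following standard facts \cite{vdD,DM}.
\begin{enumerate}[(D1)]
\item A set described by a first-order formula in definable sets and functions is definable.
\item A definable function $(t_0,\infty)\to\R$ is $C^2$ and monotone on some interval $(t_1,\infty)$.
\item A definable family of nonempty sets $(S_t)_{t>t_0}$ has a definable selection $t\mapsto X(t)\in S_t$.
\item A semi-algebraic set is a finite union of smooth semi-algebraic manifolds. Projections do not increase its dimension. If it projects into a set of dimension $k$ with fibers of dimension at most $l$, then its dimension is at most $k+l$.
\end{enumerate}

\section{Theoretical results}\label{theory}
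We first describe the stationary points of $h$. We then prove equivalence on a prescribed region, and finally on the whole space.

\subsection{Structure of the stationary points of \ref{slep}}\label{structure}
Given $X\in\Rnp$, put
\[
C=X\tp MX,\quad B=\tfrac12(3I_p-C),\quad Y=\cA(X)=XB,\quad G=\nabla f(Y),\quad \Delta=G-\tfrac{2\beta}{3}MX .
\]
The chain rule (see \cite[Proposition 3.1]{JLX}) and the identity $B-C=\frac32(I_p-C)$ give
\begin{equation}\label{eq:grad}
\nabla h(X)=GB-MX\Psi(X\tp G)+\beta MX(C-I_p)=\Delta B-MX\Psi(X\tp\Delta).
\end{equation}
Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $C$, with eigenvalues $c_1,\dots,c_p$. Put
\[
b_j=\tfrac12(3-c_j),\quad x_j=Xv_j,\quad g_j=Gv_j,\quad \delta_j=\Delta v_j,\quad
\cW_j=\{w\in\R^n:x_k\tp Mw=0\text{ for all }k\ne j\}.
\]
The subspace $\cW_j$ contains $x_j$ and $\ker M$, and has codimension at most $p-1$. For $w\in\cW_j$, let $X[w]:=X+(w-x_j)v_j\tp$. The matrix $X[w]\tp MX[w]$ is obtained from $C$ by replacing the eigenvalue $c_j$ with $w\tp Mw$. Therefore, with $a(w):=\frac12(3-w\tp Mw)w$,
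\begin{equation}\label{eq:column}
h(X[w])=f\big(Y+(a(w)-a(x_j))v_j\tp\big)+\tfrac\beta4(w\tp Mw-1)^2+\text{const}.
\end{equation}
The first proposition gives the optimality conditions of this function of $w$.

\begin{proposition}\label{pr:column}
Let $\nabla h(X)=0$ and $c_j\ne1$.
\begin{enumerate}[(i)]
\item If $c_j\neq3$, or if $X$ is second-order stationary, then $\delta_j\perp\cW_j$.
\item If $c_j\ne3$ and $X$ is second-order stationary, then
\begin{equation}\label{eq:curv}
f''(Y;uv_j\tp)\ge\frac{2\beta}{3b_j}\Big(u\tp Mu+\frac{2(x_j\tp Mu)^2}{3(1-c_j)}\Big)\qquad\text{for all }u\in\cW_j .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $j$. We have $Da(w)[d]=\frac12(3-w\tp Mw)d-(w\tp Md)w$. Hence the derivative of $\frac\beta4(w\tp Mw-1)^2$ along $d$ equals $-\frac{2\beta}3w\tp M\,Da(w)[d]$.

Suppose first that $c\ne3$. For $u\in\cW$, substitution shows that
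\[
d=\frac1b\Big(u+\frac{2\,x\tp Mu}{3(1-c)}\,x\Big)\in\cW
\]
satisfies $Da(x)[d]=u$. Thus $a:\cW\to\cW$ is a local diffeomorphism at $x$. There is a smooth curve $w(t)\in\cW$ with $w(0)=x$, $w'(0)=d$ and $a(w(t))=a(x)+tu$. Along it, the penalty term has derivative $-\frac{2\beta}3w(t)\tp Mu$. By \eqref{eq:column},
\begin{equation}\label{eq:expand}
h(X[w(t)])-h(X)=t\,\delta\tp u+\big[f(Y+tuv\tp)-f(Y)-t\,g\tp u\big]-\tfrac\beta3t^2\,d\tp Mu+O(t^3).
\end{equation}
The bracket is $O(t^2)$, so $\delta\tp u=0$. At a second-order stationary point we also get $f''(Y;uv\tp)\ge\frac{2\beta}3d\tp Mu$, which is \eqref{eq:curv}.

Now let $c=3$, and let $X$ be second-order stationary. The map $a$ vanishes on the quadric $\mathcal Q=\{w\in\cW:w\tp Mw=3\}$. For $w\in\mathcal Q$ we have $a((1+\eta)w)=(-3\eta+O(\eta^2))w$. So \eqref{eq:column} gives
\[
h(X[(1+\eta)w])-h(X)=-3\eta\,(g\tp w-2\beta)+O(\eta^2),
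\]
uniformly for $w\in\mathcal Q$ near $x$. Taking $w=x$ gives $g\tp x=2\beta$, that is, $\delta\tp x=0$. Next let $u\in\cW$ satisfy $x\tp Mu=0$. Choose a curve $w(t)=x+tu+O(t^2)$ in $\mathcal Q$, and take $\eta=\varepsilon t$. Second-order stationarity yields $-3\varepsilon\,g\tp u+K\varepsilon^2\ge0$ for every $\varepsilon\in\R$, with $K$ independent of $\varepsilon$. Hence $\delta\tp u=g\tp u=0$. These vectors $u$, together with $x$, span $\cW$.
\end{proof}

The next proposition bounds the eigenvalues of $C$ without reference to $\|X\|_F$.

\begin{proposition}\label{pr:eig}
Let $\nabla h(X)=0$. Suppose that $3$ is not an eigenvalue of $C$, or that $X$ is second-order stationary. Then $Y\in\cK$, and
\begin{equation}\label{eq:eig}
\tfrac49\beta^2|c_j|\le|g_j\tp M^\dagger g_j|\qquad\text{whenever }c_j\ne1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $N_{kj}=\frac12(x_k\tp\delta_j+x_j\tp\delta_k)$. By \eqref{eq:grad},
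\begin{equation}\label{eq:cols}
b_j\delta_j=\sum_kN_{kj}Mx_k\qquad\text{for all }j.
\end{equation}
Thus $g_j\in\range M$ if $b_j\ne0$. If $b_j=0$, the same follows from Proposition \ref{pr:column}(i), because $\ker M\subseteq\cW_j$. By \eqref{eq:grad}, $GB=MXS$ for some $S\in\mathbb S^p$, so $GY\tp M=MXSX\tp M$ is symmetric. For orthogonal $Q$ we have $h(XQ)=f(YQ)+\beta P(X)$. Differentiating at $Q=I_p$ shows that $Y\tp G$ is symmetric. Hence $Y\in\cK$.

Multiplying \eqref{eq:cols} by $x_k\tp$ gives $b_j\,x_k\tp\delta_j=c_kN_{kj}$. Consequently $2b_jb_kN_{kj}=(b_kc_k+b_jc_j)N_{kj}$, which rearranges to
\[
\big[(3-c_j-c_k)^2-c_jc_k\big]N_{kj}=0 .
\]
Suppose $c_k<0$. Then the bracket is positive for every $j$. This is clear if $c_j>0$, and for $c_j\le0$ it follows from $(3+|c_j|+|c_k|)^2>|c_jc_k|$. So $N_{kj}=0$ for all $j$. Since $b_k>0$, \eqref{eq:cols} and the definition of $N_{kj}$ give
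\begin{equation}\label{eq:neg}
\delta_k=0\quad\text{and}\quad x_k\tp\delta_j=0\ \text{ for all }j,\qquad\text{whenever }c_k<0 .
\end{equation}

Now let $c_j\ne1$. If $c_j<0$, then $g_j=\frac{2\beta}3Mx_j$, and \eqref{eq:eig} holds with equality. Let $c_j\ge0$. By Proposition \ref{pr:column}(i), $\delta_j=\sum_{k\ne j}\alpha_kMx_k$ for some scalars $\alpha_k$. If $c_k<0$, then $\alpha_kc_k=x_k\tp\delta_j=0$ by \eqref{eq:neg}. Therefore
\[
g_j\tp M^\dagger g_j=\tfrac49\beta^2c_j+\sum_{k\ne j}\alpha_k^2c_k\ge\tfrac49\beta^2c_j .\qedhere
\]
\end{proof}

At a feasible point, only the multiplier matters.

\begin{proposition}\label{pr:feas}
Let $X\in\Smnp$.
\begin{enumerate}[(i)]
\item $X$ is first-order stationary for \ref{slep} if and only if it is so for \ref{ocp}. If $X$ is a second-order stationary point, or a local minimizer, of \ref{slep}, then it has the same property for \ref{ocp}.
\item Suppose $\nabla f(X)=MX\Lambda$ with $\Lambda\in\mathbb S^p$ and $\beta>\frac32\lambda_{\max}(\Lambda)$. Then both properties also pass from \ref{ocp} to \ref{slep}. Moreover, for some $\kappa>0$ and all $Z$ near $X$,
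\begin{equation}\label{eq:viol}
\|\nabla h(Z)\|_F\ge\kappa\big(\|\grad f(\mathcal R(Z))\|_F+\|Z\tp MZ-I_p\|_F\big),
\end{equation}
where $\grad f$ is the Riemannian gradient. A {\L}ojasiewicz inequality for $f$ on $\Smnp$ at $X$ with exponent $\theta\in(0,\frac12]$ implies one for $h$ with the same exponent.
\end{enumerate}
\end{proposition}

\begin{proof}
On $\Smnp$ we have $h=f$ and $\nabla h(X)=\nabla f(X)-MX\Psi(X\tp\nabla f(X))$. This proves (i).

For (ii), use the smooth coordinates $R=\mathcal R(Z)\in\Smnp$ and $E=Z\tp MZ-I_p\in\mathbb S^p$ near $X$. Their inverse is $Z=R(I_p+E)^{1/2}$. In these coordinates,
\[
h=f(R\,m(E))+\tfrac\beta4\|E\|_F^2,\qquad m(E)=(I_p+E)^{1/2}(I_p-\tfrac12E)=I_p-\tfrac38E^2+O(\|E\|_F^3).
\]
The matrix $S=\frac\beta4I_p-\frac38\Lambda$ is positive definite. As $Z\to X$,
\begin{equation}\label{eq:split}
h(Z)=f(R)+\inner{S,E^2}+o(\|E\|_F^2)\ge f(R).
\end{equation}
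Since $\|R-X\|_F=O(\|Z-X\|_F)$, both properties pass to \ref{slep}.

The derivative of $h$ with respect to $E$, in the direction $E$, is $2\inner{S,E^2}+o(\|E\|_F^2)$. Its gradient with respect to $R$ is $\grad f(R)+O(\|E\|_F^2)$. These two estimates give \eqref{eq:viol}. Finally, \eqref{eq:split} gives $|h(Z)-h(X)|^{1-\theta}\le|f(R)-f(X)|^{1-\theta}+O(\|E\|_F)$. If $|f(R)-f(X)|^{1-\theta}=O(\|\grad f(R)\|_F)$, then the right-hand side is $O(\|\nabla h(Z)\|_F)$ by \eqref{eq:viol}.
\end{proof}

\subsection{Equivalence on a prescribed region}
In the following theorem, $\Omega$ may be unbounded and $f$ need not be definable.

\begin{theorem}\label{th:region}
Let $\Omega\subseteq\Rnp$ be such that $H_\Omega$ and $L_\Omega$ are finite.
\begin{enumerate}[(i)]
\item Let $\nabla h(X)=0$ and $\cA(X)\in\Omega$, and suppose $3$ is not an eigenvalue of $X\tp MX$. Then every eigenvalue $c\ne1$ of $X\tp MX$ satisfies $|c|\le(3H_\Omega/(2\beta))^2$.
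\item If $\beta>\beta_\Omega$, then \ref{slep} is exact on $\cA^{-1}(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is immediate from Proposition \ref{pr:eig}.

For (ii), let $X\in\cA^{-1}(\Omega)$ be an infeasible second-order stationary point of \ref{slep}, and choose $c_j\ne1$. By Proposition \ref{pr:eig}, $Y\in\cK\cap\Omega$ and $|c_j|\le9H_\Omega^2/(4\beta^2)<1$. So $b_j>0$, and the second term in \eqref{eq:curv} is nonnegative. By \eqref{eq:minmax},
\begin{equation}\label{eq:ell}
L_\Omega\ge\ell(Y)\ge\frac{4\beta}{3(3-c_j)} .
\end{equation}
If $M\succeq0$, then $c_j\ge0$, so $\beta\le\frac94L_\Omega$. In general $4\beta\le3L_\Omega\big(3+9H_\Omega^2/(4\beta^2)\big)$, so $\beta\le\xi_\Omega$. In both cases this contradicts $\beta>\beta_\Omega$.

It remains to treat feasible points. Let $X\in\Omega$ be first-order stationary for \ref{ocp}, with multiplier $\Lambda$. Then $X\in\cK$ and $\nabla f(X)\tp M^\dagger\nabla f(X)=\Lambda^2$. Hence $\|\Lambda\|_2\le H_\Omega<\frac23\beta$, and Proposition \ref{pr:feas} applies.
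\end{proof}

Taking for $\Omega$ the image under $\cA$ of a ball recovers the local equivalences of \cite{JLX}, with different constants. Taking $\Omega=\Omega_1$ extends the first-order equivalence to a region containing the whole manifold. Indeed, $Y\tp MY=CB^2$ has its eigenvalues in $[0,1]$ when $0\preceq C\preceq4I_p$. So, for $\beta>\beta_{\Omega_1}$, the two problems have the same first-order stationary points in
\[
\big\{X:\ (3H_{\Omega_1}/(2\beta))^2I_p\prec X\tp MX\prec3I_p\big\}.
\]
The number $3$ cannot be increased. For $M=\Diag(1,0)$, $p=1$ and $f(y)=y_2+\frac12y_2^2$, formula \eqref{eq:grad} shows that $(\sqrt3,2\beta)\tp$ is stationary for every $\beta$.

\subsection{Equivalence on the whole space}\label{global}
The key step is an a priori bound. It holds for every symmetric $M$ and needs no estimate on $f$.

\begin{theorem}\label{th:apriori}
Let $f$ be definable. There are finite constants $\beta_0$ and $K$ such that, for all $\beta>\beta_0$, every second-order stationary point $X\in\Rnp$ of $h_\beta$ satisfies $P(X)\le K$.
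\end{theorem}

\begin{proof}
Let $\mathcal X_t$ be the set of second-order stationary points of $h_t$. It is described by the formula
\[
\forall\varepsilon>0\ \ \exists\rho>0\ \ \forall Z:\quad\|Z-X\|_F<\rho\ \Longrightarrow\ h_t(Z)\ge h_t(X)-\varepsilon\|Z-X\|_F^2 .
\]
By (D1), the family $(\mathcal X_t)_{t>0}$ is definable, and so is the function
\[
\sigma(t):=\min\Big\{t,\ \sup_{X\in\mathcal X_t}P(X)\Big\},\qquad\sup\emptyset=0.
\]
By (D2), either $\sigma(t)\le K$ for some $K$ and all large $t$, or $\sigma(t)\to\infty$. In the first case, the supremum is at most $K$ for all large $t>K$, and the theorem holds.

Suppose $\sigma(t)\to\infty$. By (D3), there is a definable curve $X(t)\in\mathcal X_t$, defined for large $t$, with $P(X(t))\ge\sigma(t)/2$. By (D2), the curve $X(t)$ and the functions
\[
\phi(t):=f(\cA(X(t))),\qquad\pi(t):=P(X(t))
\]
are $C^2$ on some interval $(t_1,\infty)$. Fix $s>t_1$. Since $X(s)\in\mathcal X_s$ and $\|X(t)-X(s)\|_F=O(|t-s|)$,
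\[
\phi(t)+s\,\pi(t)=h_s(X(t))\ge\phi(s)+s\,\pi(s)-o(|t-s|^2)\qquad\text{as }t\to s.
\]
It follows that
\[
\phi'(s)+s\,\pi'(s)=0,\qquad\phi''(s)+s\,\pi''(s)\ge0 .
\]
The first relation holds for every $s>t_1$, so we may differentiate it. This gives
\[
\pi'(s)=-\big(\phi''(s)+s\,\pi''(s)\big)\le0 .
\]
Thus $\pi$ is nonincreasing, which contradicts $\pi(t)\ge\sigma(t)/2\to\infty$.
\end{proof}

When the sets $\Omega_r$ are unbounded, stationary points can still escape to infinity inside them. The following assumption controls this. It places no limit on how fast the constants grow with $r$.

\begin{assumption}\label{as:bdd}
For every $r>0$, the constants $H_{\Omega_r}$ and $L_{\Omega_r}$ are finite.
\end{assumption}

\begin{theorem}[Global exactness]\label{th:main}
Let $M$ be any symmetric matrix with at least $p$ positive eigenvalues. Let $f$ be definable and satisfy Assumptions \ref{as:blanket} and \ref{as:bdd}. Then there is $\beta^*<\infty$ such that, for every $\beta>\beta^*$, \ref{slep} and \ref{ocp} have the same second-order stationary points and the same local minimizers in all of $\Rnp$. For these $\beta$, Proposition \ref{pr:feas}(ii) applies at every first-order stationary point of \ref{ocp}.
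\end{theorem}

\begin{proof}
Take $\beta_0$ and $K$ from Theorem \ref{th:apriori}. Since $\cA(X)\tp M\cA(X)=CB^2$, there is $r\ge1$ such that $P(X)\le K$ implies $\cA(X)\in\Omega_r$. Put $\beta^*=\max\{\beta_0,\beta_{\Omega_r}\}$. For $\beta>\beta^*$, the set $\cA^{-1}(\Omega_r)$ contains $\Smnp$ and all second-order stationary points of $h_\beta$. By Theorem \ref{th:region}(ii), \ref{slep} is exact on this set. The proof of that theorem also shows that every multiplier satisfies $\|\Lambda\|_2<\frac23\beta$.
\end{proof}

We now verify Assumption \ref{as:bdd}, starting with the setting of \cite{JLX}.

\begin{corollary}\label{co:psd}
\ref{slep} is globally exact for all large $\beta$ in each of the following cases.
\begin{enumerate}[(i)]
\item $M\succ0$, and $f$ is definable.
\item $M\succeq0$, and $f$ is definable and is either constant along $\Null(M)$ or strongly convex along $\Null(M)$ with a uniform modulus.
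\item $M\succeq0$, and $f$ is a polynomial of degree at most two that is bounded below on $\Smnp$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $M\succeq0$, the component $\mathcal P_1Y$ is bounded on $\Omega_r$. This settles (i) and the first case of (ii). On $\cK$ we have $\mathcal P_2\nabla f(Y)=0$. If $f$ is strongly convex along $\Null(M)$ with modulus $\kappa$, this gives $\kappa\|\mathcal P_2Y\|_F\le\|\nabla f(\mathcal P_1Y)\|_F$. So $\cK\cap\Omega_r$ is bounded.

In case (iii), the Hessian $\mathcal H$ of $f$ is constant, so $L_{\Omega_r}<\infty$. Let $\mathcal Z=\{Z\in\Null(M):\mathcal P_2\mathcal HZ=0\}$. For feasible $X$ and $Z\in\mathcal Z$, the line $X+\R Z$ is feasible, and $f$ is affine and bounded below on it. Hence $\inner{\nabla f(X),Z}=0$.

The feasible set is invariant under sign changes of columns. Its affine hull therefore contains $0$ and all matrices $xe_j\tp$ with $x\tp Mx=1$, and so it equals $\Rnp$. Thus $\inner{\nabla f(X),Z}=0$ for all $X$, and $\mathcal HZ=0$. On $\cK$, the equation $\mathcal P_2\nabla f(Y)=0$ determines $\mathcal P_2Y$ modulo $\mathcal Z$ as an affine function of $\mathcal P_1Y$. So $\nabla f(Y)$ is an affine function of $\mathcal P_1Y$ there, and $H_{\Omega_r}<\infty$.
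\end{proof}

For arbitrary $M$ we use nondegeneracy of the leading form, a familiar device in polynomial optimization \cite{HP}. Let $\mathcal F_d$ be the space of homogeneous polynomials of degree $d$ on $\Rnp$, and let
\[
\mathcal N:=\{Y\in\Rnp:\ Y\tp MY=0,\ \|Y\|_F=1\},\qquad
\mathcal E_d:=\{F\in\mathcal F_d:\ \cK(F)\cap\mathcal N\ne\emptyset\}.
\]

\begin{theorem}\label{th:generic}
Let $M$ be any symmetric matrix with at least $p$ positive eigenvalues, and let $d\ge1$.
\begin{enumerate}[(i)]
\item If $f$ is a polynomial of degree $d$ whose leading form is not in $\mathcal E_d$, then \ref{slep} is globally exact for all large $\beta$.
\item $\mathcal E_d$ is a closed semi-algebraic set of dimension less than $\dim\mathcal F_d$. Every form in $\mathcal E_d$ has a zero on $\mathcal N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $F$ be the leading form. By Theorem \ref{th:main}, it suffices to show that each set $\cK(f)\cap\Omega_r$ is bounded. Suppose one of them contains a sequence with $\|Y_k\|_F\to\infty$ and $Y_k/\|Y_k\|_F\to Y$. Then $Y\in\mathcal N$ and $\nabla f(Y_k)/\|Y_k\|_F^{d-1}\to\nabla F(Y)$. The conditions defining $\cK$ are closed, and they are unchanged when the point and the gradient are rescaled separately. So $Y\in\cK(F)$, contrary to $F\notin\mathcal E_d$.

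(ii) The set $\mathcal I=\{(Y,F)\in\mathcal N\times\mathcal F_d:Y\in\cK(F)\}$ is closed and semi-algebraic, and $\mathcal N$ is compact. So its projection $\mathcal E_d$ is closed and semi-algebraic. By (D4), $\mathcal N$ is a finite union of smooth semi-algebraic manifolds $\mathcal N_i$, on each of which $MY$ has constant rank. We claim that
\begin{equation}\label{eq:conormal}
Y\in\mathcal N_i\cap\cK(F)\quad\Longrightarrow\quad G:=\nabla F(Y)\ \perp\ T_Y\mathcal N_i\oplus\R Y .
\end{equation}

Every vector in $T_Y\mathcal N_i\oplus\R Y$ is the velocity at $t=0$ of a smooth curve $Y(t)$ in the cone over $\mathcal N_i$, with $Y(0)=Y$. Along this curve, $Y(t)\tp MY(t)=0$ and $MY(t)$ has constant rank. So there is a smooth orthogonal matrix $Q(t)$ such that $Y(t)Q(t)=[Y_1(t),Y_2(t)]$, where $MY_1(t)$ has full column rank and $MY_2(t)=0$. Write $GQ(0)=[G_1,G_2]$. At $t=0$,
\[
\inner{G,Y'}=\inner{G_1,Y_1'}+\inner{G_2,Y_2'}+\inner{Y\tp G,\,Q(Q')\tp}.
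\]
The third term vanishes because $Y\tp G$ is symmetric and $Q(Q')\tp$ is skew-symmetric. The second vanishes because $MY_2'=0$ and $\range G\subseteq\range M$. For the first, the matrix $GY\tp M=G_1(MY_1)\tp$ is symmetric and $MY_1$ has full column rank. This forces $G_1=MY_1S$ with $S$ symmetric. Hence $\inner{G_1,Y_1'}=\frac12\inner{S,(Y_1\tp MY_1)'}=0$, which proves \eqref{eq:conormal}. In particular, Euler's identity gives $F(Y)=\frac1d\inner{G,Y}=0$.

For $\|Y\|_F=1$, the linear map $F\mapsto\nabla F(Y)$ is onto $\Rnp$. Indeed, the form $Z\mapsto\inner{Y,Z}^{d-1}\inner{D,Z}$ has gradient $D+(d-1)\inner{D,Y}Y$ at $Y$, and this depends bijectively on $D$. By \eqref{eq:conormal}, the fiber of $\mathcal I$ over a point of $\mathcal N_i$ therefore has codimension at least $\dim\mathcal N_i+1$ in $\mathcal F_d$. By (D4), $\dim\mathcal E_d\le\dim\mathcal I\le\dim\mathcal F_d-1$.
\end{proof}

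\subsection{Sharpness of the results}\label{limits}
In all the examples below, $p=1$.

\begin{example}[Definability cannot be dropped]
Let $n=1$, $M=1$ and $f(y)=(1+y^2)\sin\log(1+y^2)$. This function is real analytic, has a bounded second derivative, and satisfies Assumption \ref{as:bdd}. As $x\to\infty$, we have $y=\cA(x)\to-\infty$ and $h(x)=f(y)+O(|y|^{4/3})$. So $\limsup h=+\infty$ and $\liminf h=-\infty$. For every $\beta$, the function $h$ therefore has infinitely many infeasible local minimizers.
\end{example}

\begin{example}[Assumption \ref{as:bdd} cannot be dropped]
Let $M=\Diag(1,0)$ and
\[
f(u,w)=w^2+w^4\big((1-u^2)w-1\big)^2 .
\]
On the feasible set $f=w^2+w^4$, so the only stationary points of \ref{ocp} are two nondegenerate global minimizers. We show that $h_\beta$ has an infeasible local minimizer for every large $\beta$.

For $X=(x,z)\tp$ with $0<x<1$, put $c=x^2$, $(u,w)\tp=\cA(X)$ and $t=1-u^2=\frac14(1-c)^2(4-c)$. The map $(x,z)\mapsto(t,w)$ is a homeomorphism of $(0,1)\times\R$. Substitute $\beta=6\rho^3$, $w=\rho\omega$ and $t=(1+s)/(\rho\omega)$, where $(\omega,s)$ ranges over the box $[\frac12,2]\times[-\frac12,\frac12]$. As $\rho\to\infty$, we have $c\to1$ uniformly on the box, and
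\[
\rho^{-2}h=\omega^2+\rho^2\omega^4s^2+\frac{6(1+s)}{(4-c)\omega}=\omega^2+\frac{2(1+s)}{\omega}+\rho^2\omega^4s^2+o(1).
\]
The value at $(1,0)$ is $3+o(1)$. So minimizers over the box satisfy $s\to0$, and then $\omega^2+2/\omega\le3+o(1)$, which forces $\omega\to1$. For large $\beta$ they are interior, and so they are infeasible local minimizers of $h_\beta$. Their constraint violation tends to zero. Thus exactness fails for all large $\beta$ even on each fixed set $\{X:|X\tp MX-1|\le\varepsilon\}$ with $\varepsilon>0$.
\end{example}

\begin{example}[$\beta^*$ is not controlled by the size of the coefficients]\label{ex:cubic}
Let $n=1$ and $M=1$, so that $h'(x)=\frac32(1-x^2)\big(f'(\cA(x))-\frac23\beta x\big)$. Fix $\beta>0$ and $x_0>2$, and put $y_0=\cA(x_0)$. Let $f$ be the cubic with $f(0)=0$ and $f'(y)=\frac23\beta x_0\big(1-(1-y/y_0)^2\big)$. Then $h'(x_0)=0$ and $h''(x_0)=\beta(x_0^2-1)>0$, so $x_0$ is an infeasible local minimizer. The coefficients of $f$ tend to zero as $x_0\to\infty$.
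\end{example}

\begin{example}[The threshold \eqref{eq:beta} is optimal]
Fix $H,L>0$, and let $\psi(t)=(H^2/L)\sqrt{1+L^2t^2/H^2}$. Then $|\psi'|\le H$ and $\psi''\le\psi''(0)=L$. With $\Omega$ the whole space, each instance below has $H_\Omega\le H$ and $L_\Omega\le L$.
\begin{itemize}
\item Let $M=1$ or $M=\Diag(1,-1)$, and let $f(y)=Hy_1$. The point $e_1$ is a local minimizer of \ref{ocp}, but $\partial_1^2h(e_1)=2\beta-3H<0$ when $\beta<\frac32H$.
\item Let $M=1$ and $f=\psi$. Then $h'(0)=0$, and $h''(0)=\frac94L-\beta>0$ when $\beta<\frac94L$.
\item Let $M=\Diag(1,-1)$, $f(y)=\psi(y_1)+Hy_2$ and $X=(0,-3H/(2\beta))\tp$. Then $\Delta=0$ and $c=-9H^2/(4\beta^2)$. Put $\lambda=4\beta/(3(3-c))$. By \eqref{eq:expand}, the Hessian of $h$ in the local coordinates $y=\cA(X)$ is the form
\[
u\mapsto(L-\lambda)u_1^2+\lambda\Big(1-\frac{2|c|}{3(1+|c|)}\Big)u_2^2 .
\]
It is positive definite exactly when $16\beta^3<36L\beta^2+27LH^2$.
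\end{itemize}
\end{example}

\section{Applications}\label{app}
For the problems in the introduction, Proposition \ref{pr:column} gives explicit global thresholds. We keep the notation of Section \ref{structure} and drop the index $j$.

\subsection{GCCA and smoothed sparse GCCA}
Both objectives are concave functions of $XX\tp$, so we treat this whole class.

\begin{theorem}\label{th:concave}
Let $f(X)=\varphi(XX\tp)$, where $\varphi$ is concave and differentiable on $\mathbb S^n$. Suppose that $2\nabla\varphi(W)\preceq\bar A$ for all $W\succeq0$, and put $\tau=\lambda_p[u\mapsto u\tp\bar Au]$. Then \ref{slep} is globally exact for every $\beta>\max\{0,\frac94\tau\}$. The matrix $M$ may be singular or indefinite.
\end{theorem}

\begin{proof}
Given $X$, put $A=2\nabla\varphi(YY\tp)\preceq\bar A$. Then $G=AY$, and concavity gives
\begin{equation}\label{eq:major}
f(Z)-f(Y)\le\tfrac12\tr(Z\tp AZ)-\tfrac12\tr(Y\tp AY)\qquad\text{for all }Z.
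\end{equation}
In particular, $f''(Y;uv\tp)\le u\tp Au$ for unit vectors $v$.

Let $X$ be second-order stationary for \ref{slep}, with an eigenvalue $c\ne1$. By Proposition \ref{pr:column}(i), $(bA-\frac{2\beta}3M)x\perp\cW$. Pairing with $x$ shows that $c\neq3$. Put $\lambda=2\beta/(3b)$. Then $(A-\lambda M)x\perp\cW$, and \eqref{eq:curv} gives
\begin{equation}\label{eq:pencil}
u\tp(A-\lambda M)u\ge\frac{2\lambda\,(x\tp Mu)^2}{3(1-c)}\qquad\text{for all }u\in\cW .
\end{equation}
If $c=0$, then $\lambda=\frac49\beta$, and $A-\lambda M\succeq0$ on $\cW$. If $c\ne0$, the choice $u=x$ gives $\lambda/(1-c)\le0$. This means $1<c<3$, and so $\lambda>\frac23\beta$. The left-hand side of \eqref{eq:pencil} is unchanged when a multiple of $x$ is added to $u$, and we can choose the multiple so that $x\tp Mu=0$. So again $A-\lambda M\succeq0$ on $\cW$. In both cases \eqref{eq:minmax} gives $\tau\ge\lambda\ge\frac49\beta$, a contradiction.

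Now let $X$ be second-order stationary for \ref{ocp}, so that $AX=MX\Lambda$. Since $C=I_p$, we may take the $v_k$ to be eigenvectors of $\Lambda$, with $v=v_j$ belonging to $\lambda=\lambda_{\max}(\Lambda)$. Then $Ax=\lambda Mx$. For $u\in\cW$ with $x\tp Mu=0$, let $w(t)=(x+tu)/\sqrt{1+t^2u\tp Mu}$. The point $X[w(t)]$ is feasible, and \eqref{eq:major} gives
\[
f(X[w(t)])-f(X)\le\tfrac12w(t)\tp(A-\lambda M)w(t)=\tfrac12t^2\,u\tp(A-\lambda M)u+O(t^4).
\]
Hence $A-\lambda M\succeq0$ on $\cW$, and \eqref{eq:minmax} gives $\lambda\le\tau<\frac23\beta$. Proposition \ref{pr:feas} now gives the result.
\end{proof}

\begin{corollary}
For Problem \ref{p:gcca}, with any symmetric $M$ having at least $p$ positive eigenvalues, \ref{slep} is globally exact whenever $\beta>9\gamma/(2\mu m_p)$. For GCCA it is globally exact for every $\beta>0$.
\end{corollary}

\begin{proof}
The function $\zeta(t)=s_\mu(\sqrt t)$, extended affinely to $t<0$, is concave and has a Lipschitz derivative with $\zeta'\le1/\mu$. Take $\varphi(W)=-\frac12\inner{\Sigma,W}+\gamma\sum_i\zeta(W_{ii})$ and $\bar A=(2\gamma/\mu)I_n-\Sigma$. Then $\tau\le2\gamma/(\mu m_p)$.
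\end{proof}

This threshold depends on $M$ only through its $p$-th largest eigenvalue, and not through its condition number.

\subsection{Quadratic minimization}
In Problem \ref{p:quad}, let $\mathcal U=\{u\in\R^n:Au\perp\ker M\}$. Then $\R^n=\mathcal U\oplus\ker M$, and $M$ is positive definite on $\mathcal U$. Define
\[
\alpha:=\max_{u\in\mathcal U,\ u\tp Mu\le1}u\tp Au\ \ge0,\qquad
\eta:=\max_{u\in\mathcal U,\ u\tp Mu\le1}\|\Gamma\tp u\|_2 .
\]
In contrast with the cubics of Example \ref{ex:cubic}, these two numbers control the global threshold.

\begin{theorem}
For Problem \ref{p:quad}, \ref{slep} is globally exact for every $\beta>\max\{\frac32(\alpha+\eta),\frac94\alpha\}$.
\end{theorem}

\begin{proof}
Let $X$ be second-order stationary for \ref{slep}, with an eigenvalue $c\neq1$. Since $\dim\mathcal U\ge p$, we have $\ell(Y)\le\alpha$. If $0\le c<1$, then \eqref{eq:curv} and \eqref{eq:minmax} give $\ell(Y)\ge\frac49\beta$, a contradiction.

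So $c>1$. Let $u\in\cW$ be the component of $x$ in $\mathcal U$. Then $u\tp Mu=u\tp Mx=c$ and $u\tp Ax=u\tp Au=:q\le\alpha c$. Since $g=bAx+\Gamma v$, Proposition \ref{pr:column}(i) gives
\[
\tfrac23\beta c=u\tp g=bq+u\tp\Gamma v\le bq+\eta\sqrt c .
\]
If $c\le3$, then $0\le b<1$, so $\frac23\beta\le\alpha+\eta$, a contradiction. If $c>3$, we multiply \eqref{eq:curv} by $b<0$ and obtain
\[
bq\le\frac{2\beta c}3\Big(1-\frac{2c}{3(c-1)}\Big)<\frac{2\beta c}9 .
\]
Then $\eta>\frac49\beta\sqrt c>\frac23\beta$, again a contradiction.

Finally, let $X$ be first-order stationary for \ref{ocp}, and let $v$ be a unit vector. Let $u$ be the component of $Xv$ in $\mathcal U$. Since $\nabla f(X)v\in\range M$,
\[
v\tp\Lambda v=u\tp\nabla f(X)v=u\tp Au+u\tp\Gamma v\le\alpha+\eta<\tfrac23\beta .
\]
So Proposition \ref{pr:feas} applies.
\end{proof}

\section{Conclusion}\label{conclu}
The model \ref{slep} was introduced as a locally exact penalty. We have shown that, for definable objectives, one finite penalty parameter makes it exact on the whole space, whatever the growth of the objective. No further condition is needed for positive definite $M$. For singular or indefinite $M$ we need a boundedness condition, which generic polynomials satisfy and which cannot be omitted in general. Our column reduction uses an orthogonal diagonalization of $X\tp MX$ that preserves the right-hand side $I_p$. We do not know whether similar results hold for the other constraints of \cite{ZLXT}, such as the symplectic one.

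\end{document}
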